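\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\nnn}{{n\in\mathbb{N}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}

\title{\textsf{A sharp form of Meshulam's theorem for polyhedral sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

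\begin{document}
\maketitle

\begin{abstract}
Extending a theorem of Meshulam, Bauschke and Tung showed that relaxed
projections onto finitely many polyhedra in Hilbert space, applied in any
order and with parameters at most $\lambda<2$, produce bounded sequences.

We determine how the bound depends on $\lambda$. If the normals of the
polyhedra span a space of dimension $r\geq2$, then it is
$o\big((2-\lambda)^{-(r+1)/2}\big)$ as $\lambda\to2$, and no better rate holds
even for $r+1$ hyperplanes. The bound comes from a Fej\'er-type inequality
whose best constant we identify. This inequality also covers infinite
collections with finitely many normal directions, and polyhedral subsets of
innately regular affine subspaces.
\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\text{$X$ is a real Hilbert space,}
\end{equation}
and $\scal{\cdot}{\cdot}$ and $\norm{\cdot}$ are its inner product and norm.
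We write $P_C$ and $d_C$ for the projector and the distance function of a
nonempty closed convex set $C$. Our subject is the iteration
\begin{equation}
\label{e:iter}
x_{n+1}:=(1-\lambda_n)x_n+\lambda_nP_{C_n}x_n,
\end{equation}
in which $x_0\in X$ and the sets $C_n$ need not have a common point.

Aharoni, Duchet, and Wajnryb \cite{ADW} and Meshulam \cite{Meshulam} studied
the boundedness of such sequences for affine subspaces of a Euclidean space.
Bauschke and Tung obtained two extensions to Hilbert space, in
\cite[Theorem~3.2]{BT1} and \cite[Corollary~4.4]{BT2} respectively:

\begin{fact}[Bauschke--Tung]
\label{f:BT}
Let $\lambda\in[0,2[$, let $(\lambda_n)_\nnn$ lie in $[0,\lambda]$, and let
$(C_n)_\nnn$ be drawn from a finite collection $\mathcal C$. The sequence
\eqref{e:iter} is bounded in each of the following cases:
\begin{enumerate}[(i),nosep]
\item $\mathcal C$ consists of nonempty polyhedra.
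\item $\mathcal C$ consists of closed affine subspaces whose parallel linear
subspaces are innately regular.\footnote{Closed linear subspaces
$L_1,\dots,L_m$ are innately regular if and only if $\sum_{i\in I}L_i^\perp$
is closed for every $I\subseteq\{1,\dots,m\}$; see \cite[Remark~2.10]{BT2}.}
\end{enumerate}
\end{fact}

Reem and Censor \cite{RC} have since added summable errors and
string-averaging to (ii), and they gave a uniform bound for mixtures of
halfspaces and hyperplanes. For innately regular linear subspaces,
G\"unt\"urk and Thao \cite{GT} proved that the trajectories have finite length
when the parameters stay away from $0$ and $2$; see \cite{BT3} for polyhedral
cones.

The condition $\lambda<2$ is essential, as \cite[Section~5]{BT1} shows with two
points on the real line. In that example, the iterates can reach a size of
order $(2-\lambda)^{-1}$. For affine subspaces with $m$ distinct parallel
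subspaces, the recursion in the proof of \cite[Theorem~4.3]{BT2} gives an upper
bound of order $(2-\lambda)^{-m}$. When this is applied to polyhedra, $m$
counts the directions of all their faces. To our knowledge, the true order has
not been determined before.

Our contributions are as follows:
\begin{itemize}[itemsep=0pt]
\item Our main result (Theorem~\ref{t:main}) is the inequality
\begin{equation}
\label{e:fejer}
(\forall z\in X)(\forall n\geq1)\quad
\norm{x_n-z}\leq\norm{x_0-z}+K\max_{k<n}d_{C_k}(z),
\end{equation}
for a class of sets that contains both cases of Fact~\ref{f:BT}. The constant
$K$ depends only on $\lambda$ and on the normal directions, so infinitely many
different sets may occur. We prove that
$K=O\big((2-\lambda)^{-(h+1)/2}\big)$, where $h$ is the rank of the normals in
case (i) and $h\leq m$ in case (ii). In case (i) with $h\geq2$, the $O$ can be
replaced by $o$.
\item Neither rate can be improved (Theorem~\ref{t:sharp} and
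Example~\ref{ex:l2}).
\item For polyhedra, the best constant has the one-dimensional order
$(2-\lambda)^{-1}$ if and only if an associated group generated by reflectors
is finite (Theorem~\ref{t:group}).
\end{itemize}

Section~\ref{s:reduction} identifies the best constant in \eqref{e:fejer} as
the maximal length of a trajectory of a linear iteration.
Section~\ref{s:main} estimates this length and contains the main result. The
limiting examples are in Section~\ref{s:examples}, and the group is the topic
of Section~\ref{s:group}. For unexplained notation we refer to \cite{BC}.

\section{Reduction to linear subspaces}
\label{s:reduction}

\subsection*{Normal systems and their polyhedra}

A \emph{normal system} is a finite collection $\cS$ of closed linear subspaces
of $X$ such that $\{0\}\in\cS$ and $M+N\in\cS$ for all $M,N\in\cS$. No closure
is taken here, so these sums are required to be closed. The \emph{height} of
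$M\in\cS$ is the largest $j$ for which $\cS$ contains a chain
$\{0\}=M_0\subsetneq\dots\subsetneq M_j=M$. The height of $\cS$ is that of its
largest member. From now on,
\begin{equation}
\text{$\cS$ is a normal system of height $h\geq1$.}
\end{equation}
An \emph{$\cS$-polyhedron} is a nonempty set of the form
\begin{equation}
\label{e:poly}
C=\menge{x\in b+M^\perp}{(\forall i\in I)\;\scal{a_i}{x}\leq\beta_i},
\end{equation}
where $b\in X$, $M\in\cS$, the index set $I$ is finite (possibly empty),
$\RR a_i\in\cS$, and $\beta_i\in\RR$. Translates of $\cS$-polyhedra are again
$\cS$-polyhedra.

\begin{example}
\label{ex:systems}
Let $E$ be a finite subset of $X$, and set $r:=\dim\spn E$.
\begin{enumerate}[(i),nosep]
\item The spans of the subsets of $E$ form a normal system $\cS_E$. The height
of each member is its dimension, so $h=r$. Every nonempty polyhedron defined by
inequalities with normals in $E$ is an $\cS_E$-polyhedron.
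\item If $L_1,\dots,L_m$ are innately regular, then the subspaces
$N+\sum_{i\in I}L_i^\perp$, where $N\in\cS_E$ and $I\subseteq\{1,\dots,m\}$,
form a normal system of height at most $m+r$.
\end{enumerate}
\end{example}
\begin{proof}
(i) is clear. In (ii), the sums are closed because each $N$ is
finite-dimensional. Every member $M$ is the sum of the subspaces $L_i^\perp$
and $\RR a$, $a\in E$, that it contains. Hence
$|\{i\mid L_i^\perp\subseteq M\}|+\dim\spn(E\cap M)$ increases strictly along
chains.
\end{proof}

The proof of Fact~\ref{f:BT}(i) in \cite{BT1} rests on the observation that a
projection onto a polyhedron is a projection onto the affine hull of a face.
Using this observation along a whole segment removes all reference to the
positions of the faces.

\begin{lemma}
\label{l:mean}
Let $C$ be an $\cS$-polyhedron, let $c\in C$, and let $x\in X$. Then
\begin{equation}
x-P_Cx\in\operatorname{conv}\menge{P_N(x-c)}{N\in\cS}.
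\end{equation}
\end{lemma}
\begin{proof}
Write $C$ as in \eqref{e:poly}. For $J\subseteq I$, let $A_J$ be the set of all
$u\in b+M^\perp$ with $\scal{a_i}{u}=\beta_i$ for every $i\in J$. If
$A_J\neq\varnothing$, then $A_J$ is a translate of $N_J^\perp$, where
$N_J:=M+\sum_{i\in J}\RR a_i\in\cS$. Given $u\in X$, let $J$ be the set of
indices active at $P_Cu$. The points of $A_J$ close to $P_Cu$ lie in $C$. Thus
$P_Cu$ minimizes $\norm{u-\cdot}$ over $A_J$ locally, hence globally, and so
$P_Cu=P_{A_J}u$.

Consequently, at every $t\in[0,1]$, the continuous function
$f(t):=(\Id-P_C)(c+t(x-c))$ agrees with one of the finitely many affine
functions $f_J(t):=(\Id-P_{A_J})(c+t(x-c))$. The derivative of $f_J$ is
$P_{N_J}(x-c)$. Two distinct affine functions agree in at most one point.
Hence $[0,1]$ splits into finitely many intervals, on each of which $f$
coincides with a single $f_J$. Adding the increments of $f$ over these
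intervals expresses $x-P_Cx=f(1)-f(0)$ as a convex combination of the vectors
$P_{N_J}(x-c)$.
\end{proof}

\subsection*{Walks and the best constant}

Let $\lambda\in\left]0,2\right[$. For a closed linear subspace $M$, we set
\begin{equation}
T_M:=\Id-\lambda P_M\quad\text{and}\quad U_M:=\Id-2P_M.
\end{equation}
These are the relaxed projector and the reflector associated with $M^\perp$.
A \emph{walk} is a finite sequence $y_0,\dots,y_n$, together with subspaces
$M_0,\dots,M_{n-1}$, such that $y_{k+1}=T_{M_k}y_k$. Unless we say otherwise,
the subspaces belong to $\cS$ and the parameter is $\lambda$. The \emph{span}
of the walk is $M_0+\dots+M_{n-1}$, and we write
\begin{equation}
s_k:=\norm{P_{M_k}y_k}\quad\text{and}\quad
\sigma:=\Big(\sum_{k<n}s_k^2\Big)^{1/2}.
\end{equation}
We have $\norm{y_k}^2-\norm{y_{k+1}}^2=\lambda(2-\lambda)s_k^2$. If a closed
linear subspace $V$ contains the span, then $(P_Vy_k)_k$ is a walk with the
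same numbers $s_k$; therefore,
\begin{equation}
\label{e:energy}
\lambda(2-\lambda)\sigma^2\leq\norm{P_Vy_0}^2.
\end{equation}
The length of the walk is $\lambda\sum_ks_k$, and we define
\begin{equation}
K_\cS(\lambda):=\sup\Big\{\lambda\sum_{k<n}s_k~\Big|~
\text{$y_0,\dots,y_n$ is a walk and $\norm{y_0}\leq1$}\Big\}.
\end{equation}
That this number is finite follows from \cite{GT}; it will also follow from
Proposition~\ref{p:rec} below.

The next proof combines an adjoint computation with a convexity argument of
the kind used in \cite[Corollary~4.4]{BT2} and \cite[Theorem~5]{RC}.

\begin{theorem}
\label{t:dual}
Let $\lambda\in\left]0,2\right[$ and $K\in[0,+\infty[$. The following are
equivalent:
\begin{enumerate}[(i),nosep]
\item $K\geq K_\cS(\lambda)$.
\item Inequality \eqref{e:fejer} holds for every sequence \eqref{e:iter} in
which each $C_n$ is an $\cS$-polyhedron and each $\lambda_n$ lies in
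$[0,\lambda]$.
\end{enumerate}
In particular, $K_\cS$ is nondecreasing.
\end{theorem}
\begin{proof}
Suppose that $v_{k+1}=v_k-\lambda P_{M_k}(v_k-c_k)$ and $u_k=T_{M_k}u_{k+1}$
for $k<n$, where $M_k\in\cS$ and $c_k\in X$. Thus $u_n,\dots,u_0$ is a walk.
Because $T_{M_k}$ is self-adjoint, we have
$\scal{v_{k+1}}{u_{k+1}}=\scal{v_k}{u_k}+\lambda\scal{c_k}{P_{M_k}u_{k+1}}$,
and so
\begin{equation}
\label{e:adjoint}
\scal{v_n}{u_n}=\scal{v_0}{u_0}+\lambda\sum_{k<n}\scal{c_k}{P_{M_k}u_{k+1}}.
\end{equation}

(i)$\Rightarrow$(ii): After a translation, $z=0$. Set $c_k:=P_{C_k}0$ and
$\beta:=\max_{k<n}\norm{c_k}$. By Lemma~\ref{l:mean}, and because
$\lambda_k\in[0,\lambda]$ and $\{0\}\in\cS$, there are convex weights
$(\mu_{k,M})_{M\in\cS}$ such that
\begin{equation}
x_{k+1}=\sum_{M\in\cS}\mu_{k,M}\big(x_k-\lambda P_M(x_k-c_k)\big).
\end{equation}
The maps $x\mapsto x-\lambda P_M(x-c_k)$ are affine. By induction, $x_n$ is
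therefore a convex combination of points $v_n$ of the above form with
$v_0=x_0$. For each such point and each unit vector $u_n$, \eqref{e:adjoint}
gives $\scal{v_n}{u_n}\leq\norm{x_0}+K_\cS(\lambda)\beta$. Hence
$\norm{x_n}\leq\norm{x_0}+K\beta$.

(ii)$\Rightarrow$(i): Take a walk that starts in the unit ball, and label it
backwards as $u_n,\dots,u_0$. Choose $c_k$ in the unit ball with
$\scal{c_k}{P_{M_k}u_{k+1}}=\norm{P_{M_k}u_{k+1}}$, and set $v_0:=0$. Then
$v_0,\dots,v_n$ obey \eqref{e:iter} with $C_k=c_k+M_k^\perp$ and
$\lambda_k=\lambda$. By \eqref{e:adjoint} and \eqref{e:fejer} with $z=0$, the
length of the walk equals $\scal{v_n}{u_n}\leq\norm{v_n}\leq K$.
\end{proof}

\section{The sharp bound}
\label{s:main}

For the remainder of the paper,
\begin{equation}
\lambda\in[1,2[\quad\text{and}\quad\eps:=2-\lambda.
\end{equation}
We also fix $\kappa\geq1$, depending only on $\cS$, such that
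\begin{equation}
\label{e:kappa}
(\forall M,N\in\cS)(\forall y\in X)\quad
\norm{P_{M+N}y}^2\leq\kappa^2\big(\norm{P_My}^2+\norm{P_Ny}^2\big).
\end{equation}
To see that $\kappa$ exists, recall that $\cS$ is finite and $M+N$ is closed.
By the open mapping theorem, for $\kappa$ large enough every $v\in M+N$ can be
written as $v'+v''$ with $v'\in M$, $v''\in N$, and
$\norm{v'}^2+\norm{v''}^2\leq\kappa^2\norm{v}^2$. For $v=P_{M+N}y$ we have
$\norm{v}^2=\scal{P_My}{v'}+\scal{P_Ny}{v''}$, and Cauchy--Schwarz gives
\eqref{e:kappa}.

\subsection*{Induction on the height}

As in \cite{BT2}, we cut a product into blocks on which an induction hypothesis
can be used. The gain comes from comparing the length of a block with its own
$\sigma$ instead of the norm of its starting point. Each level of the induction
then costs a factor $\eps^{-1/2}$ rather than $\eps^{-1}$.

The first lemma is a square-sum variant of an estimate of G\"unt\"urk and Thao
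(see \cite[Lemma~3.3]{GT} and \cite[Proposition~3.1]{BT2}).

\begin{lemma}
\label{l:span}
If the span $V$ of a walk has height at most $j$, where $j\geq1$, then
$\norm{P_Vy_0}\leq\kappa^{j-1}\sigma$.
\end{lemma}
\begin{proof}
Set $V_0:=\{0\}$, $V_{k+1}:=V_k+M_k$, $f_k:=\norm{P_{V_k}y_0}^2$, and
$\delta_k:=\norm{y_0}^2-\norm{y_k}^2\geq0$. Since $y_0-y_k\in V_k$, we have
$\norm{P_Wy_0}^2=\norm{P_Wy_k}^2+\delta_k$ for $W\in\{V_k,V_{k+1}\}$. Hence
\eqref{e:kappa} yields
\begin{equation}
f_{k+1}\leq\kappa^2\big(\norm{P_{V_k}y_k}^2+s_k^2\big)+\delta_k
\leq\kappa^2(f_k+s_k^2).
\end{equation}
There are at most $j$ indices $k$ with $V_{k+1}\neq V_k$. At the first of them
$f_{k+1}=s_k^2$, and $f_{k+1}=f_k$ whenever $V_{k+1}=V_k$. Thus
$f_n\leq\kappa^{2(j-1)}\sigma^2$.
\end{proof}

\begin{lemma}
\label{l:tail}
Let $\theta\in\left]0,1\right]$, let $\sigma_1,\dots,\sigma_p\geq0$, and set
$\tau_i:=\sum_{l\geq i}\sigma_l^2$. If $\sigma_i^2\geq\theta\tau_i$ for every
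$i<p$, then $\sum_i\sigma_i\leq2\sqrt{\tau_1/\theta}$.
\end{lemma}
\begin{proof}
The hypothesis holds for $i=p$ as well. If $\tau_i>0$, then
\begin{equation}
\sigma_i\leq\frac{\tau_i-\tau_{i+1}}{\sqrt{\theta\tau_i}}
\leq\frac{2}{\sqrt\theta}\big(\sqrt{\tau_i}-\sqrt{\tau_{i+1}}\big),
\end{equation}
and if $\tau_i=0$, then $\sigma_i=0$. Now sum over $i$.
\end{proof}

Let $D_j=D_j(\lambda)$ be the smallest constant such that
$\sum_ks_k\leq D_j\sigma$ for all walks whose span has height at most $j$.
Then $D_0=0$, and \eqref{e:energy} gives
\begin{equation}
\label{e:KD}
K_\cS(\lambda)\leq\sqrt{2/\eps}\;D_h.
\end{equation}

\begin{proposition}
\label{p:rec}
For $1\leq j\leq h$, we have
\begin{equation}
\label{e:rec}
D_j\leq2\kappa^{j-1}\eps^{-1/2}\sqrt{1+D_{j-1}^2};
\end{equation}
consequently, $D_j\leq5^{j/2}\kappa^{j(j-1)/2}\eps^{-j/2}$.
\end{proposition}
\begin{proof}
Take a walk whose span $V\neq\{0\}$ has height at most $j$. Cut its steps into
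consecutive blocks, ending a block as soon as its span equals $V$. The last
block may be incomplete. Let $\sigma_i^2$ be the sum of the $s_k^2$ over the
$i$th block, and define $\tau_i$ as in Lemma~\ref{l:tail}.

Without its final step, a block has a span strictly contained in $V$, hence of
height at most $j-1$. By Cauchy--Schwarz, the sum of the $s_k$ over the $i$th
block is at most $(1+D_{j-1}^2)^{1/2}\sigma_i$.

Suppose that the $i$th block is complete and starts at $y$. Applying
\eqref{e:energy} to the rest of the walk from $y$ on, and Lemma~\ref{l:span} to
the block, we get
\begin{equation}
\eps\tau_i\leq\norm{P_Vy}^2\leq\kappa^{2(j-1)}\sigma_i^2.
\end{equation}
Lemma~\ref{l:tail} with $\theta=\eps\kappa^{-2(j-1)}$ gives
$\sum_i\sigma_i\leq2\kappa^{j-1}\eps^{-1/2}\sigma$, which proves \eqref{e:rec}.
It follows that $1+D_j^2\leq5\kappa^{2(j-1)}\eps^{-1}(1+D_{j-1}^2)$, and
induction finishes the proof.
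\end{proof}

\subsection*{A further gain in the plane}

For ordinary polyhedra, the second level of the induction can be improved. We
unfold the reflections, as one does for billiard trajectories.

\begin{lemma}
\label{l:unfold}
Given a walk, set $g_k:=U_{M_0}\cdots U_{M_{k-1}}$ (with $g_0:=\Id$),
$w_k:=g_ky_k$, and $L_k:=g_k(M_k)$. Then
\begin{equation}
w_{k+1}=w_k-\eps P_{L_k}w_k\quad\text{and}\quad\norm{P_{L_k}w_k}=s_k.
\end{equation}
\end{lemma}
\begin{proof}
We have $U_MT_M=\Id-\eps P_M$. Moreover, $g_k$ is a surjective linear isometry,
so $g_kP_{M_k}=P_{L_k}g_k$.
\end{proof}

\begin{proposition}
\label{p:plane}
Suppose that $\cS=\cS_E$ and $h\geq2$. Then $\eps D_2\to0$ as $\lambda\to2^-$.
\end{proposition}
\begin{proof}
A span of height at most $2$ lies in one of the finitely many two-dimensional
members of $\cS$. Fix such a member $V$. By projecting onto $V$ and deleting
trivial steps, we may restrict attention to walks with $0\neq y_0\in V$ and
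$\{0\}\neq M_k\subseteq V$. We take $\lambda>1$, so that every $y_k$ is
nonzero. Fix $\nu\geq1$. Below, ``small $\eps$'' refers to a threshold that
depends only on $\cS$ and $\nu$. In Steps 1--3 we show that, for small $\eps$,
\begin{equation}
\label{e:claim}
\sigma^2\leq(\nu+1)\norm{y_0}^2\quad\Rightarrow\quad
\sum_ks_k\leq2\eps^{-1/2}\sigma.
\end{equation}
By homogeneity, we assume there that $\norm{y_0}=1$ and $\sigma^2\leq\nu+1$.

\emph{Step 1: There are few changes of subspace.}
For small $\eps$, we have $\norm{y_k}^2\geq1-2\eps(\nu+1)\geq1/2$. If
$M_k\neq M_{k+1}$, then $M_k+M_{k+1}=V$, and Lemma~\ref{l:span} gives
$1/2\leq\kappa^2(s_k^2+s_{k+1}^2)$. Hence the walk consists of at most
$m:=1+4\kappa^2(\nu+1)$ runs on which $M_k$ is constant. Within a run,
$s_{k+1}=(1-\eps)s_k$, so Lemma~\ref{l:tail} applies to these numbers with
$\theta=\eps$. Summing over the runs and using Cauchy--Schwarz, we obtain
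\begin{equation}
\label{e:crude}
\eps\sum_ks_k\leq2\sqrt{m(\nu+1)\eps}.
\end{equation}

\emph{Step 2: After unfolding, one subspace carries all the small steps.}
We use the notation of Lemma~\ref{l:unfold}. Since $U_M^2=\Id$, each $g_k$ is a
product of at most $m$ reflectors. Thus every $L_k$ belongs to a finite
collection $\mathcal L$ of nonzero subspaces of $V$ that depends neither on
$\eps$ nor on the walk. Any two distinct members of $\mathcal L$ span $V$. By
compactness, there is $\gamma>0$ such that each unit vector $w\in V$ satisfies
$\norm{P_Lw}<2\gamma$ for at most one $L\in\mathcal L$. Choose
$L\in\mathcal L$ such that $\norm{P_{L'}w_0}\geq2\gamma$ for all
$L'\in\mathcal L\smallsetminus\{L\}$. For small $\eps$, \eqref{e:crude} gives
$\norm{w_k-w_0}\leq\gamma$. Hence $s_k\geq\gamma$ for every $k$ outside
$J:=\{k\mid L_k=L\}$, and
\begin{equation}
\label{e:b}
b:=\sum_{k\notin J}s_k\leq\sigma^2/\gamma\leq\sigma\sqrt{\nu+1}/\gamma.
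\end{equation}

\emph{Step 3: The steps in $J$.}
Set $t_k:=\norm{P_Lw_k}$ and $p_k:=\sum_{i\in J,\,i\geq k}s_i$. If $k\in J$,
then $t_k=s_k$ and $t_{k+1}=t_k-\eps s_k$. If $k\notin J$, then
$t_{k+1}\leq t_k+\eps s_k$. Thus $0\leq t_n\leq t_k-\eps p_k+\eps b$, and so
\begin{equation}
\sigma^2\geq\sum_{k\in J}s_kt_k\geq\eps\sum_{k\in J}s_k(p_k-b)
\geq\eps\big(\tfrac12p_0^2-bp_0\big).
\end{equation}
This implies $p_0\leq2b+\sigma\sqrt{2/\eps}$. With \eqref{e:b}, we get
\begin{equation}
\sum_ks_k=p_0+b\leq\big(\sqrt{2/\eps}+3\sqrt{\nu+1}/\gamma\big)\sigma,
\end{equation}
which proves \eqref{e:claim} for small $\eps$.

\emph{Step 4: Arbitrary walks in $V$.}
Cut the walk into consecutive blocks. Let $\rho_i$ be the norm of the starting
point of the $i$th block, and end this block as soon as its sum $\sigma_i^2$ of
the $s_k^2$ is at least $\nu\rho_i^2$. The last block may be incomplete. Within
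the block $s_k\leq\rho_i$, so $\sigma_i^2\leq(\nu+1)\rho_i^2$ and
\eqref{e:claim} applies. By \eqref{e:energy}, every complete block satisfies
$\sigma_i^2\geq\nu\rho_i^2\geq\nu\eps\tau_i$. For small $\eps$, we may use
Lemma~\ref{l:tail} with $\theta=\nu\eps$ to obtain
\begin{equation}
\sum_ks_k\leq2\eps^{-1/2}\sum_i\sigma_i\leq\frac{4\sigma}{\eps\sqrt\nu}.
\end{equation}
Therefore $\varlimsup_{\lambda\to2^-}\eps D_2\leq4/\sqrt\nu$, and $\nu$ was
arbitrary.
\end{proof}

\subsection*{The main result}

\begin{theorem}[main result]
\label{t:main}
Let $\cS$ be a normal system of height $h\geq1$, and let $\lambda\in[1,2[$. Let
$(C_n)_\nnn$ be any sequence of $\cS$-polyhedra, let $(\lambda_n)_\nnn$ lie in
$[0,\lambda]$, and let $x_0\in X$. Then the sequence \eqref{e:iter} satisfies
\begin{equation}
\label{e:main}
(\forall z\in X)(\forall n\geq1)\quad
\norm{x_n-z}\leq\norm{x_0-z}+K_\cS(\lambda)\max_{k<n}d_{C_k}(z),
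\end{equation}
and no smaller constant works for all such sequences. Moreover:
\begin{enumerate}[(i)]
\item With $\kappa$ as in \eqref{e:kappa},
\begin{equation}
K_\cS(\lambda)\leq\frac{\sqrt2\;5^{h/2}\,\kappa^{h(h-1)/2}}{(2-\lambda)^{(h+1)/2}}.
\end{equation}
\item If $\cS=\cS_E$, where $E$ is finite and $r:=\dim\spn E\geq2$, then
\begin{equation}
K_\cS(\lambda)=o\big((2-\lambda)^{-(r+1)/2}\big)\quad\text{as $\lambda\to2^-$.}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Estimate (i) follows from \eqref{e:KD} and Proposition~\ref{p:rec}. In
particular, $K_\cS(\lambda)$ is finite, and Theorem~\ref{t:dual} gives
\eqref{e:main} and the optimality of the constant. In (ii),
Proposition~\ref{p:plane} says that $D_2=o(\eps^{-1})$. By \eqref{e:rec} and
induction, $D_j=o(\eps^{-j/2})$ for $2\leq j\leq r$. Now apply \eqref{e:KD}.
\end{proof}

Thus $(x_n)_\nnn$ is bounded as soon as all the sets $C_n$ meet one ball. In
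view of Example~\ref{ex:systems}, this contains both parts of Fact~\ref{f:BT}.
The requirement that the sums in $\cS$ be closed cannot be omitted, by
\cite[Example~4.2]{BT1}. We also obtain a growth estimate for parameters that
Fact~\ref{f:BT} excludes.

\begin{corollary}
Let $(C_n)_\nnn$ be drawn from a finite collection of nonempty polyhedra whose
normals span a space of dimension $r\geq2$. Let $(\lambda_n)_\nnn$ lie in
$[0,2[$ with $\varlimsup_n\lambda_n=2$. Then the sequence \eqref{e:iter}
satisfies
\begin{equation}
\norm{x_n}=o\Big(\big(2-\max_{k<n}\lambda_k\big)^{-(r+1)/2}\Big).
\end{equation}
\end{corollary}
\begin{proof}
For large $n$, apply Theorem~\ref{t:main} to the first $n$ steps, with $z=0$
and $\lambda=\max_{k<n}\lambda_k$.
\end{proof}

\section{Limiting examples}
\label{s:examples}

In this section, $r\geq2$, the standard basis of $\RR^r$ is $e_1,\dots,e_r$,
and
\begin{equation}
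\alpha=(\alpha_2,\dots,\alpha_r)\in\Omega:=\left]\pi/6,\pi/3\right[^{\,r-1}.
\end{equation}
We use the linearly independent unit vectors
\begin{equation}
a_1:=e_1\quad\text{and}\quad
a_k:=(\cos\alpha_k)e_1+(\sin\alpha_k)e_k\quad(2\leq k\leq r),
\end{equation}
and we abbreviate $T_k:=T_{\RR a_k}$ and $U_k:=U_{\RR a_k}$. The equality
$\norm{T_k\cdots T_1y}=\norm{y}$ forces $y$ to be orthogonal to
$a_1,\dots,a_k$. By compactness,
\begin{equation}
\label{e:contr}
\text{$T_k\cdots T_1$ has norm less than $1$ on the invariant subspace
$\spn\{e_1,\dots,e_k\}$.}
\end{equation}
For $y\in\RR^r$ and $1\leq k\leq r$, define
\begin{equation}
F_k(y):=\sup\;\lambda\sum_{i\colon M_i=\RR e_1}|\scal{e_1}{y_i}|,
\end{equation}
where the supremum is over all walks that start at $y$ and use only
$\RR a_1,\dots,\RR a_k$. By Theorem~\ref{t:main}(i), $F_k$ is finite. As a
supremum of seminorms, it is a seminorm, and hence continuous. Clearly
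$F_k(y)\geq F_k(T_iy)$ for $i\leq k$.

The idea of the next lemma is that a short product of near-reflections can tilt
$e_k$ by an angle of order $\sqrt\eps$, while the coefficient of $e_k$ drops by
only $O(\eps)$. The tilt is then spent on a long walk in a lower dimension, and
the procedure can be repeated about $1/\eps$ times.

\begin{lemma}
\label{l:lower}
Let $q\geq1$ be an integer. Suppose that $\eps\leq1/(16q^2)$ and that
$q(\alpha_k-\sqrt\eps)\in\pi\mathbb Z$ for $2\leq k\leq r$. Then
\begin{equation}
F_r(e_1)\geq(8q)^{1-r}\eps^{-(r+1)/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $2\leq k\leq r$. We first show that
\begin{equation}
\label{e:split}
(\forall s,t\in\RR)\quad F_k(se_1+te_k)\geq|s|F_{k-1}(e_1)+|t|F_k(e_k).
\end{equation}
The operators $T_1,\dots,T_{k-1}$ fix $e_k$, and $e_k\perp e_1$. Hence a walk
competing for $F_{k-1}(se_1)$ can be shifted by $te_k$ without changing its
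sum. Continue the shifted walk with $(T_{k-1}\cdots T_1)^m$. By
\eqref{e:contr}, its endpoint tends to $te_k$ as $m\to\infty$. Since $F_k$ is
continuous, $F_k(se_1+te_k)$ is at least the sum for the original walk plus
$F_k(te_k)$. Taking the supremum gives \eqref{e:split}.

The plane $\spn\{e_1,e_k\}$ is invariant under $T_1,T_k,U_1,U_k$, and $U_kU_1$
rotates it through the angle $2\alpha_k$. So $(U_kU_1)^q$ rotates it through
$\varphi:=2q\sqrt\eps\leq1/2$. All four operators are nonexpansive and
$\norm{T_i-U_i}=\eps$, whence $\norm{(T_kT_1)^q-(U_kU_1)^q}\leq2q\eps$. It
follows that $(T_kT_1)^qe_k=se_1+te_k$ with
\begin{equation}
|s|\geq\sin\varphi-2q\eps\geq q\sqrt\eps
\quad\text{and}\quad
t\geq\cos\varphi-2q\eps\geq1-4q^2\eps,
\end{equation}
where we used $\sin\varphi\geq3\varphi/4$, $\sqrt\eps\leq1/4$, and
$\cos\varphi\geq1-\varphi^2/2$. Now \eqref{e:split} gives
\begin{equation}
F_k(e_k)\geq F_k\big((T_kT_1)^qe_k\big)
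\geq q\sqrt\eps\,F_{k-1}(e_1)+(1-4q^2\eps)F_k(e_k).
\end{equation}
Because $F_k(e_k)$ is finite, we deduce that
$F_k(e_k)\geq F_{k-1}(e_1)/(4q\sqrt\eps)$. Next,
$|\scal{T_ke_1}{e_k}|=\lambda\cos\alpha_k\sin\alpha_k\geq\lambda\sqrt3/4\geq1/2$.
Another application of \eqref{e:split} yields
\begin{equation}
F_k(e_1)\geq F_k(T_ke_1)\geq\tfrac12F_k(e_k)\geq\frac{F_{k-1}(e_1)}{8q\sqrt\eps}.
\end{equation}
Since $F_1(e_1)=\lambda\sum_{i\geq0}(1-\eps)^i\geq1/\eps$, the lemma follows by
induction.
\end{proof}

\subsection{No better rate for polyhedra}

Consider the following $r+1$ hyperplanes in $\RR^r$:
\begin{equation}
H_0:=\menge{x}{\scal{e_1}{x}=1}\quad\text{and}\quad
H_k:=\{a_k\}^\perp\quad(1\leq k\leq r).
\end{equation}
Call a sequence $(i_n)_\nnn$ in $\{0,\dots,r\}$ \emph{universal} if every
finite word over this alphabet occurs in it as a string of consecutive terms.
Independent uniformly distributed indices are almost surely universal, so the
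next result applies to the randomized Kaczmarz method.

\begin{theorem}
\label{t:sharp}
Let $\omega\colon[1,2[\,\to\left]0,+\infty\right[$ satisfy
$\omega(\lambda)\to0$ as $\lambda\to2^-$. Then there is a dense $G_\delta$ set
of $\alpha\in\Omega$ with the following property. For every $x_0\in\RR^r$ and
every universal $(i_n)_\nnn$, the sequences $(x_n^\lambda)_\nnn$ generated by
\eqref{e:iter} with $C_n=H_{i_n}$ and $\lambda_n\equiv\lambda$ satisfy
\begin{equation}
\varlimsup_{\lambda\to2^-}\;
\frac{\varlimsup_n\norm{x_n^\lambda}}{\omega(\lambda)\,(2-\lambda)^{-(r+1)/2}}
=+\infty.
\end{equation}
\end{theorem}
\begin{proof}
Let $\rho(\alpha,\lambda)$ be the supremum of $\norm{Q(0)}$ over all finite
compositions $Q$ of the operators $(1-\lambda)\Id+\lambda P_{H_k}$, where
$0\leq k\leq r$. We claim that
\begin{equation}
\label{e:rho}
\varlimsup_n\norm{x_n^\lambda}\geq\rho(\alpha,\lambda)\geq\tfrac12F_r(e_1).
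\end{equation}
Fix such a composition $Q$, and set $T:=T_r\cdots T_1$. By universality, for
every $m$ there are indices $n$ and $n'\geq m$ with
$x_{n'}^\lambda=Q(T^mx_n^\lambda)$. The sequence $(x_n^\lambda)_\nnn$ is
bounded, $\norm{T}<1$ by \eqref{e:contr}, and $Q$ is continuous. Hence $Q(0)$
is a cluster point of the sequence, which gives the first inequality.

For the second, take a walk competing for $F_r(e_1)$. After replacing it by its
negative if necessary, the steps with $M_i=\RR e_1$ and $\scal{e_1}{y_i}>0$
contribute at least half of its sum. Label the walk backwards and use
\eqref{e:adjoint} with $v_0=0$, choosing $c_k=e_1$ at these steps and $c_k=0$
at all others. Then $v_n$ has the form $Q(0)$, and $\norm{v_n}$ is at least
half of the sum. This proves \eqref{e:rho}.

For $m\geq1$, let $\Omega_m$ be the set of all $\alpha\in\Omega$ such that
\begin{equation}
\rho(\alpha,\lambda)>m\,\omega(\lambda)(2-\lambda)^{-(r+1)/2}
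\quad\text{for some }\lambda\in\left]2-1/m,2\right[.
\end{equation}
This set is open because $\rho(\cdot,\lambda)$ is a supremum of continuous
functions. To see that it is dense, let $\beta\in\Omega\cap\pi\mathbb Q^{r-1}$
and choose $q\geq1$ with $q\beta\in\pi\mathbb Z^{r-1}$. For small $\eps$, the
point $\alpha:=\beta+\sqrt\eps\,(1,\dots,1)$ lies in $\Omega$, and
Lemma~\ref{l:lower} and \eqref{e:rho} give
$\rho(\alpha,2-\eps)\geq\frac12(8q)^{1-r}\eps^{-(r+1)/2}$. As $q$ is fixed and
$\omega(2-\eps)\to0$, we have $\alpha\in\Omega_m$ for all sufficiently small
$\eps$. By Baire's theorem, $\bigcap_m\Omega_m$ is a dense $G_\delta$ subset of
$\Omega$. Its points have the required property by \eqref{e:rho}.
\end{proof}

The hyperplanes in Theorem~\ref{t:sharp} do not depend on $\lambda$. Hence the
rate in Theorem~\ref{t:main}(ii) is optimal already for fixed finite
collections, which is the setting of Fact~\ref{f:BT}(i).

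\subsection{No little-$o$ for general normal systems}

\begin{example}
\label{ex:l2}
Suppose that $X=\ell^2(\mathbb N;\RR^r)$. Let $(\alpha^{(j)})_{j\in\mathbb N}$
be dense in $\Omega$, with associated vectors $a_k^{(j)}$, and set
\begin{equation}
N_k:=\menge{(\xi_j)_j\in X}{(\forall j)\;\xi_j\in\RR a_k^{(j)}}
\quad(1\leq k\leq r).
\end{equation}
The sums of subcollections of $\{N_1,\dots,N_r\}$ form a normal system $\cS$ of
height $r$, and
\begin{equation}
K_\cS(\lambda)\geq32^{1-r}(2-\lambda)^{-(r+1)/2}
\quad\text{whenever }2-\lambda\leq1/256.
\end{equation}
\end{example}
\begin{proof}
The matrices with columns $a_1^{(j)},\dots,a_r^{(j)}$ and their inverses are
bounded uniformly in $j$. They define an isomorphism of $X$ that carries $r$
mutually orthogonal closed subspaces onto $N_1,\dots,N_r$. Hence all sums are
closed and the height is $r$. Walks confined to the $j$th coordinate show that
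$K_\cS(\lambda)\geq F_r(e_1)$ for $\alpha=\alpha^{(j)}$. Since $F_r(e_1)$ is
lower semicontinuous in $\alpha$, this inequality holds for every
$\alpha\in\Omega$. Apply Lemma~\ref{l:lower} with $q=4$ and
$\alpha_k=\pi/4+\sqrt\eps$.
\end{proof}

\section{The group of reflectors}
\label{s:group}

In this final section,
\begin{equation}
\text{the largest member $V$ of $\cS$ is finite-dimensional,}
\end{equation}
as is the case for $\cS=\cS_E$. Let $G$ be the group generated by
$\{U_M\mid M\in\cS\}$, and set $G\cS:=\{g(M)\mid g\in G,\,M\in\cS\}$, which is
a collection of subspaces of $V$. Repeating a single nonzero subspace shows
that $K_\cS(\lambda)\geq\lambda/(2-\lambda)$. We now decide when this smallest
possible order is the true one.

\subsection{Finite and infinite groups}

We need the following result from group theory (see \cite[14.5.7]{Robinson}).

\begin{fact}[Dicman's lemma]
\label{f:dicman}
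A finite subset of a group that is invariant under conjugation and consists of
elements of finite order generates a finite subgroup.
\end{fact}

\begin{theorem}
\label{t:group}
If $G$ is finite, then $(2-\lambda)K_\cS(\lambda)$ is bounded on $[1,2[$. If
$G$ is infinite, then $(2-\lambda)K_\cS(\lambda)\to+\infty$ as
$\lambda\to2^-$.
\end{theorem}
\begin{proof}
Suppose that $G$ is finite. The sums of members of $G\cS$ then form a normal
system $\cS'$. Lemma~\ref{l:unfold} turns a walk for $\cS$ with parameter
$\lambda$ into a walk for $\cS'$ with parameter $\eps$, with the same starting
point and the same $s_k$. Since $K_{\cS'}$ is nondecreasing,
\begin{equation}
\eps K_\cS(\lambda)\leq\lambda K_{\cS'}(\eps)\leq2K_{\cS'}(1)<+\infty.
\end{equation}

Now suppose that $G$ is infinite. Because $gU_Mg^{-1}=U_{g(M)}$,
Fact~\ref{f:dicman} shows that $G\cS$ is infinite. Let $\eta>0$. By
compactness, there are distinct $L,L'\in G\cS$ with
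$\norm{P_L-P_{L'}}\leq\eta$; say $L'\not\subseteq L$. Start from a unit vector
$w_0\in(L+L')\cap L^\perp$, and apply $\Id-P_{L'}$ and $\Id-P_L$ alternately.
By von Neumann's theorem on alternating projections, the iterates tend to $0$,
so the squares of the step lengths add up to $1$. Each step has length at most
$\eta$, because the current point is orthogonal to the subspace not being used.
Hence the total length is at least $1/\eta$. Truncating, we obtain
$w_0,\dots,w_p$ with
\begin{equation}
w_{j+1}=w_j-P_{L_j}w_j,\quad L_j=g_j(M_j),\quad\text{and}\quad
\sum_{j<p}\norm{P_{L_j}w_j}\geq\frac1{2\eta},
\end{equation}
where $g_j\in G$ and $M_j\in\cS$.

We imitate this sequence by a walk for $\cS$. Write $g_j$ and $g_j^{-1}$ as
products of the generators $U_M$, and let $A_j$ and $B_j$ be the respective
products with each $U_M$ replaced by $T_M$. Set $m:=2\lceil\eps^{-2}\rceil$. As
$\lambda\to2^-$, we have $A_j\to g_j$, $B_j\to g_j^{-1}$, and
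\begin{equation}
T_{M_j}^m=\Id-\big(1-(1-\eps)^m\big)P_{M_j}\to\Id-P_{M_j}
\end{equation}
in operator norm. Hence $A_jT_{M_j}^mB_j\to\Id-P_{L_j}$. Consider the walk from
$w_0$ that applies these products, factor by factor, for $j=0,\dots,p-1$. The
$m$ steps of $T_{M_j}^m$ begin at a point $v_j$ that tends to $g_j^{-1}w_j$.
Their contribution to $\eps\sum_ks_k$ is
\begin{equation}
\big(1-(1-\eps)^m\big)\norm{P_{M_j}v_j}\to\norm{P_{L_j}w_j}.
\end{equation}
Therefore $\varliminf_{\lambda\to2^-}\eps K_\cS(\lambda)\geq1/\eta$, and $\eta$
was arbitrary.
\end{proof}

For instance, $G$ is finite for boxes with sides parallel to the coordinate
axes. For polygons in the plane, it is finite exactly when all angles between
normals are rational multiples of $\pi$.

\subsection{Summary}

As $\lambda\to2^-$, the best constant $K_\cS(\lambda)$ in \eqref{e:fejer}
behaves as follows:
\begin{itemize}[itemsep=0pt]
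\item For a normal system of height $h$, it is
$O\big((2-\lambda)^{-(h+1)/2}\big)$, and this order is attained
(Theorem~\ref{t:main}(i) and Example~\ref{ex:l2}).
\item For polyhedra whose normals have rank $r\geq2$, it is
$o\big((2-\lambda)^{-(r+1)/2}\big)$, and no better rate holds for all of them
(Theorem~\ref{t:main}(ii) and Theorem~\ref{t:sharp}).
\item For polyhedra, it has order $(2-\lambda)^{-1}$ if and only if $G$ is
finite (Theorem~\ref{t:group}).
\end{itemize}
We do not claim that the dependence on $\kappa$ in Theorem~\ref{t:main}(i) is
optimal.

\end{document}
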